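# Positive Semidefinite Aggregation for Entrywise Approximation of High-Dimensional Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Element aggregation models a correlation matrix by one with few distinct entries. This paper asks how many distinct entries are needed to approximate an arbitrary $p\times p$ correlation matrix, to entrywise accuracy $\varepsilon$, by another correlation matrix. Without positive semidefiniteness, $\lceil 1/\varepsilon\rceil$ values suffice. With it, the worst-case number has exact order $\log p$ for every fixed $\varepsilon\in(0,1)$. For rank at most $d$, with $d\ge3$, $\varepsilon\le1/16$ and $p$ large, the order is $d/\varepsilon$ up to a factor $\log(1/\varepsilon)$. We also identify what a bounded number of values can describe. Every correlation matrix with $K$ distinct off-diagonal entries is entrywise within $\varepsilon$ of a factor model in which each variable loads on at most $s(K,\varepsilon)$ uncorrelated factors. This bound depends on neither the dimension nor the gaps between the values, and a converse holds.

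**Keywords:** correlation matrix; element aggregation; positive semidefiniteness; factor models; few-distance sets

**MSC:** 62H20; 62H25; 15B48

## 1. Introduction

Large covariance matrices are usually estimated under a structural assumption. Thresholding assumes that most entries are small [1], and approximate factor models assume this after a few common factors have been removed [2]. Yang [3] proposed a different assumption, motivated by stock returns: the off-diagonal entries take only $K$ distinct values, in an unknown pattern. The sample entries within each class are then averaged.

This assumption appears to cost little, since rounding brings any correlation matrix within $\varepsilon$ of a matrix with $\lceil1/\varepsilon\rceil$ off-diagonal values. However, the rounded matrix need not be positive semidefinite. We therefore ask whether correlation matrices with few values can approximate all correlation matrices and, if not, which ones they approximate. An instructive example has $p=2^d$ and

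$$R_{xy}=\langle x,y\rangle/d,\qquad x,y\in\{-1,1\}^d. \tag{1}$$

It has $d$ distinct off-diagonal entries. We show that no correlation matrix within entrywise distance $0.99$ of it reduces this count by more than a constant factor.

The conflict between thresholding and positivity is studied in [4,5] for rules applied entry by entry. Here the approximating matrix is arbitrary. Its rank is also unrestricted, so the classical bounds for few-distance sets [6] do not apply. The closest lower bound known to us comes from Blondal et al. [7], who prove that every completion of the $d$-bit Gap Hamming matrix has Littlestone dimension $\Omega(\sqrt{\log d})$. Together with the perceptron bound, this yields $K=\Omega((\log\log p)^{1/4})$ for (1). We obtain the sharp order $\log p$.

Structural results are available for particular sets of values. Graphs with smallest eigenvalue at least $-2$ are described by root systems [8]. Cao et al. [9] treat the values $\{0,\pm1/\lambda\}$, with constants depending on $\lambda$. Tong and Hansen [10] characterize the correlation matrices that have a clustered factor representation, and Chevalier and Hrushovski [11] give a model-theoretic decomposition for infinite sets with finitely many inner products. Beke et al. [12] show that Boolean matrices of bounded factorization norm are bounded signed sums of blocky matrices. Such sums do not retain positivity. Our structure theorem builds on theirs, produces a positive semidefinite factor model, and is uniform over all sets of $K$ values.

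Section 2 gives the definitions and an explicit construction. Section 3 states the results, which are proved in Appendixes A–I. Sections 4 and 5 contain examples and a portfolio interpretation. Sections 6 and 7 give conclusions and open problems.

## 2. Approximation and Implementation for Correlation Matrix

Let $\mathcal E_p$, $p\ge2$, be the set of $p\times p$ positive semidefinite matrices with unit diagonal. Write $K(G)$ for the number of distinct off-diagonal entries of $G$, and $\|G\|_{\max}=\max_{i,j}|G_{ij}|$. Define

$$\kappa(R,\varepsilon)=\min\{K(G):G\in\mathcal E_p,\ \|G-R\|_{\max}\le\varepsilon\},\qquad \kappa_p(\varepsilon)=\max_{R\in\mathcal E_p}\kappa(R,\varepsilon).$$

We use $\|\cdot\|$ for the Euclidean and operator norms, $\Xi$ for an all-ones matrix, and $c,C$ for positive absolute constants that may change from line to line.

An *$s$-sparse factor matrix* is a matrix $BB^\top$, where $B$ has any number of columns and at most $s$ nonzero entries in each row. It is the covariance matrix of $BF$ when the factors $F$ are uncorrelated with unit variance. Idiosyncratic noise counts as one factor per variable. Every correlation matrix of rank at most $s$ is of this form.

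The following normalization will be used repeatedly. Suppose $H\succeq0$, $R\in\mathcal E_p$ and $\|H-R\|_{\max}\le\theta$. Let $\mathcal N_\theta(H)$ be $H/(1+\theta)$ with its diagonal reset to one. The reset adds a nonnegative diagonal matrix, so

$$\mathcal N_\theta(H)\in\mathcal E_p,\qquad \|\mathcal N_\theta(H)-R\|_{\max}\le2\theta,\qquad K(\mathcal N_\theta(H))=K(H). \tag{2}$$

If $H$ is an $s$-sparse factor matrix, then $\mathcal N_\theta(H)$ is an $(s+1)$-sparse factor matrix.

### Digit-Aggregation Method

Let $R=BB^\top\in\mathcal E_p$ be an $s$-sparse factor matrix, let $b_i$ be the rows of $B$, and let $0<\varepsilon<1$. Rounding the loadings to a grid of mesh $\varepsilon/\sqrt s$ preserves positivity but gives of order $s/\varepsilon^2$ values. We improve on this by discarding products of low-order binary digits.

Let $J$ be the least positive integer with $\theta=(2J+8)2^{-J}\le\varepsilon/2$. For $0\le k\le J$, round each coordinate of $2^k\sqrt s\,b_i$ to a nearest integer, obtaining a vector $y_{ik}$. Put $z_{i0}=y_{i0}$, and $z_{ik}=y_{ik}-2y_{i,k-1}$ for $k\ge1$. Define

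$$M_{kl}=2^{J-k-l}\,\mathbf 1(k+l\le J)+\mathbf 1(k=l),\qquad H_{ij}=\frac1{2^Js}\sum_{k,l=0}^JM_{kl}\langle z_{ik},z_{jl}\rangle. \tag{3}$$

The output is $G=\mathcal N_\theta(H)$. Given the nonzero entries of $B$, it takes $O(p^2sJ^2)$ arithmetic operations.

## 3. Theoretical Properties

For a real matrix $A$, the factorization norm is

$$\gamma_2(A)=\min\Big\{\max_i\|u_i\|\max_j\|v_j\|:A_{ij}=\langle u_i,v_j\rangle\text{ for all }i,j\Big\}.$$

We use its standard properties. It dominates $\|A\|_{\max}$, does not increase on submatrices, and is submultiplicative under entrywise products. If $A\succeq0$, it equals the largest diagonal entry. In particular, if $q(t)=\prod_k(t-\ell_k)$ and $q[A]=(q(A_{ij}))$, then

$$\gamma_2(q[A])\le\prod_k\big(\gamma_2(A)+|\ell_k|\big). \tag{4}$$

**Lemma 1.** *If $R\in\mathcal E_p$ is an $s$-sparse factor matrix and $0<\varepsilon<1$, then digit aggregation gives $G\in\mathcal E_p$ with*
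$$\|G-R\|_{\max}\le\varepsilon,\qquad K(G)\le Cs\,\varepsilon^{-1}\log(2/\varepsilon).$$

**Lemma 2.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $A$ have rows and columns indexed by $\{-1,1\}^d$, with $|A_{xy}-\langle x,y\rangle/d|\le\eta$ for all $x,y$. If $A$ has at most $K$ distinct entries and $\gamma_2(A)\le\gamma$, where $\gamma\ge2$, then*
$$K\log\gamma\ge c_\eta d.$$

Lemma 2 assumes nothing about the positions of the values. Its proof combines an annihilating polynomial, as in [6], averaging to one variable, as in [13], and a complex-analytic estimate of the kind used in [14].

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all $p\ge2$,*
$$c_\varepsilon\log p\le\kappa_p(\varepsilon)\le C\varepsilon^{-3}\log(2/\varepsilon)\log p.$$
*Moreover, there is $R\in\mathcal E_p$ with the following property. If $G$ is symmetric with unit diagonal, $\|G-R\|_{\max}\le\varepsilon$, and $G+\lambda I\succeq0$ with $\lambda\ge0$, then*
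$$K(G)\log(2+2\lambda)\ge c_\varepsilon\log p. \tag{5}$$

Thus, for these matrices $R$ and large $p$, an approximation with a bounded number of values has a negative eigenvalue whose size is at least a fixed power of $p$. For low rank, the dependence on $\varepsilon$ is nearly determined as well.

**Theorem 2.** *If $d\ge3$, $0<\varepsilon\le1/16$ and $p\ge2^d/(16\varepsilon)$, then*
$$c\,\frac d\varepsilon\le\max_{R\in\mathcal E_p,\ \operatorname{rank}R\le d}\kappa(R,\varepsilon)\le C\,\frac d\varepsilon\log\frac2\varepsilon.$$
*Consequently, $\kappa_p(\varepsilon)\ge c\,\varepsilon^{-1}\log p$ whenever $0<\varepsilon\le1/16$ and $p\ge\varepsilon^{-2}$.*

**Corollary 1.** *Observe $n$ independent samples from $N(0,R)$, where $p=p_n\to\infty$ and $\log p/n\to0$, and let $K_n$ be positive integers. There are estimators $\hat R\in\mathcal E_p$ with $K(\hat R)\le K_n$ and*
$$\sup_{R\in\mathcal E_p}E\|\hat R-R\|_{\max}\to0$$
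*if and only if $K_n/\log p\to\infty$.*

We next describe the matrices for which boundedly many values suffice.

**Lemma 3.** *For every $\gamma\ge1$ there is an integer $m(\gamma)$ such that every integer matrix $A$ with $\gamma_2(A)\le\gamma$ equals $PQ^\top$, where $P$ and $Q$ are integer matrices whose rows have $\ell_1$ norm at most $m(\gamma)$.*

This is a qualitative form of the theorem of [12], and no novelty is claimed for it. For completeness we include a short proof, in the spirit of the proofs of Cohen's idempotent theorem in [15,16]. The next lemma recovers positivity. It uses the energy-increment idea familiar from regularity lemmas.

**Lemma 4.** *Let $T$ be a positive integer. Let each row of $Z$ have at most $r$ nonzero entries and squared norm at most $\beta$. Suppose $H$ is symmetric, $H\preceq ZZ^\top$, and every principal submatrix of $H$ of order at most $2^T$ is positive semidefinite. Then some $r2^T$-sparse factor matrix $BB^\top$ satisfies*
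$$\|H-BB^\top\|_{\max}\le3\beta T^{-1/4}.$$

**Theorem 3.** *For every positive integer $K$ and $\varepsilon\in(0,1)$ there is $s=s(K,\varepsilon)$ such that, for all $p$, every $G\in\mathcal E_p$ with $K(G)\le K$ is within entrywise distance $\varepsilon$ of an $s$-sparse factor matrix.*

**Corollary 2.** *For a family $\mathcal R$ of correlation matrices of arbitrary dimensions, the following are equivalent.*

*(i) For every $\varepsilon>0$, $\sup_{R\in\mathcal R}\kappa(R,\varepsilon)<\infty$.*

*(ii) For every $\varepsilon>0$ there is $s$ such that each $R\in\mathcal R$ is within entrywise distance $\varepsilon$ of an $s$-sparse factor matrix.*

**Remark 1.** *The identification result in [3] requires separated values, whereas Theorem 3 does not. Only the number of factors per variable is bounded, and the total number of factors may grow with $p$. The bound on $s(K,\varepsilon)$ given by the proof is extremely large.*

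## 4. Examples

**Example 1.** Theorem 3 fails for $\varepsilon=0$, even when $K=1$. Let all off-diagonal entries of $G$ equal $-1/(p-1)$, and suppose $G=BB^\top$ is an $s$-sparse factor matrix. Give each factor an independent uniform sign. The event that all nonzero loadings of variable $i$ agree with these signs has probability at least $2^{-s}$. These $p$ events are disjoint, since all correlations are negative. Hence $s\ge\log_2p$.

**Example 2.** The lower bound does not depend on singularity. Replacing the matrix $R$ in (1) by $(1-\theta)R+\theta I$ changes each entry by at most $\theta$. The new matrix still needs of order $\log p$ values for fixed $\varepsilon,\theta>0$ with $\varepsilon+\theta<1$.

**Example 3.** Consider an approximate factor model $R=LL^\top+\Sigma_u\in\mathcal E_p$, where $L$ has $d$ columns and $0\preceq\Sigma_u\preceq\Lambda I$ with $\Lambda>0$. Apply Lemma 4 to $\Sigma_u$ with $Z=\sqrt\Lambda I$ and $T=\lceil(12\Lambda/\varepsilon)^4\rceil$. Then (2) and Lemma 1 give, for $0<\varepsilon<1$ and all $p$,
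$$\kappa(R,\varepsilon)\le C(d+2^T)\,\varepsilon^{-1}\log(2/\varepsilon).$$

## 5. Portfolio Allocation

The application in [3] uses standardized returns and weights with $w_i\ge0$ and $\sum_iw_i=1$. For $G,R\in\mathcal E_p$,

$$\tfrac12\|G-R\|_{\max}\le\sup_w|w^\top Gw-w^\top Rw|\le\|G-R\|_{\max}.$$

The upper bound is the gross-exposure inequality of [17]. The lower bound follows by placing weight $1/2$ on each of two assets. Thus the entrywise norm measures the uniform error in the variances of long-only portfolios.

By Theorem 1, reproducing all these variances to a fixed accuracy below $1/2$ with a valid correlation matrix takes of order $\log p$ values in the worst case. When $\|G-R\|_{\max}\le\varepsilon$, the minimum-risk portfolio for $G$ has true variance within $2\varepsilon$ of the optimum. The lower bound concerns all portfolios simultaneously, and says nothing about the optimal one alone.

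## 6. Conclusions

Positive semidefiniteness raises the worst-case number of values needed for a fixed entrywise accuracy from a constant to order $\log p$. With a bounded number of values, element aggregation has the same entrywise approximation power as factor models with boundedly many loadings per variable.

## 7. Future Work

Three quantitative questions remain open. The first is the dependence of $\kappa_p(\varepsilon)/\log p$ on $\varepsilon$, which for small $\varepsilon$ and large $p$ lies between the orders $\varepsilon^{-1}$ and $\varepsilon^{-3}\log(1/\varepsilon)$. The second is whether the logarithm in Theorem 2 is necessary. The third is the true growth of $s(K,\varepsilon)$.

## Appendix A. Proof of Lemma 1

**Proof.** Zero coordinates round to zero, so each $z_{ik}$ has at most $s$ nonzero coordinates. For $k\ge1$, these are integers of absolute value at most $3/2$, hence at most $1$. Also $\|z_{i0}\|\le\frac32\sqrt s$. Therefore
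$$\sum_{k=0}^J\|z_{ik}\|^2\le(J+3)s. \tag{A1}$$
By telescoping,
$$\tilde b_i:=s^{-1/2}\sum_k2^{-k}z_{ik}=s^{-1/2}2^{-J}y_{iJ}.$$
Thus $\|\tilde b_i-b_i\|\le2^{-J-1}$, and $|\langle\tilde b_i,\tilde b_j\rangle-R_{ij}|\le2^{1-J}$.

Let $U_{kl}=2^{J-k-l}$ and $D_{kl}=U_{kl}\mathbf 1(k+l>J)$. The matrix $U$ is positive semidefinite of rank one. The matrix $D$ is symmetric and nonnegative, with row sums below one, so $\|D\|\le1$. Hence $M=U+(I-D)\succeq0$ and $\|M-U\|\le2$. In particular, $H\succeq0$.

Replacing $M$ by $U$ in the formula for $H_{ij}$ gives exactly $\langle\tilde b_i,\tilde b_j\rangle$. By (A1),
$$\|H-R\|_{\max}\le2(J+3)2^{-J}+2^{1-J}=\theta.$$
Since $M$ is an integer matrix, the entries of $H$ lie in $(2^Js)^{-1}\mathbb Z\cap[-2,2]$. Thus $K(H)\le2^{J+2}s+1$. Minimality of $J$ gives $2^J<(8J+24)/\varepsilon$, and hence $2^J\le C\varepsilon^{-1}\log(2/\varepsilon)$. Now apply (2). □

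## Appendix B. Proof of Lemma 2

We use the following case of the two-constants theorem [18]. Let $\mathcal I\subset(-1,1)$ be a closed interval of positive length, and let $\rho_*\in(-1,1)\setminus\mathcal I$. There is $\omega>0$, depending only on $\mathcal I$ and $\rho_*$, with this property: if a polynomial has modulus at most $\Gamma$ on the complex unit disc and at most $\Gamma\tau$ on $\mathcal I$, where $0<\tau\le1$, then its modulus at $\rho_*$ is at most $\Gamma\tau^\omega$.

**Proof.** Put $\alpha=(1-\eta)/4$. Let
$$q(t)=\prod_{\ell\le0}(t-\ell)^2,$$
where $\ell$ runs over the distinct nonpositive entries of $A$. Set $F=q[A]$ and $\Gamma=(2\gamma)^{2K}$. By (4), $\gamma_2(F)\le\Gamma$, so $0\le F_{xy}\le\Gamma$. Moreover,
$$F_{xy}=0\ \text{ if }A_{xy}\le0,\qquad F_{xy}\ge\alpha^{2K}\ \text{ if }A_{xy}\ge\alpha. \tag{A2}$$

For $\rho\in[-1,1]$, let $(x_k,y_k)$, $k=1,\dots,d$, be independent pairs of uniform signs with $Ex_ky_k=\rho$. Define $\phi(\rho)=EF_{xy}$. Take an optimal factorization $F_{xy}=\langle u(x),v(y)\rangle$. Expand
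$$u(x)=\sum_{S\subseteq\{1,\dots,d\}}\hat u_S\prod_{k\in S}x_k,$$
and similarly for $v$. Then
$$\phi(\rho)=\sum_S\rho^{|S|}\langle\hat u_S,\hat v_S\rangle.$$
By Cauchy–Schwarz and Parseval, this polynomial has modulus at most $\Gamma$ on the complex unit disc.

Let $\mathcal I=[-\eta-2\alpha,-\eta-\alpha]$ and $\rho\in\mathcal I$. By (A2), $F_{xy}\ne0$ forces $\langle x,y\rangle/d>-\eta\ge\rho+\alpha$. Hoeffding's inequality gives
$$0\le\phi(\rho)\le\Gamma e^{-\alpha^2d/2}.$$

Now let $\rho_*=\eta+2\alpha$. With probability at least $1-e^{-\alpha^2d/2}\ge\alpha^2/4$, we have $\langle x,y\rangle/d\ge\eta+\alpha$, and hence $A_{xy}\ge\alpha$. By (A2) and the two-constants theorem,
$$\alpha^{2K+2}/4\le\phi(\rho_*)\le(2\gamma)^{2K}e^{-\omega\alpha^2d/2}.$$
Taking logarithms and using $K\ge1$ and $\gamma\ge2$,
$$\omega\alpha^2d/2\le4K\log(2\gamma/\alpha)\le4\log_2(4/\alpha)\,K\log\gamma.$$
Both $\alpha$ and $\omega$ depend only on $\eta$. □

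## Appendix C. Proof of Theorem 1

**Proof.** By the Johnson–Lindenstrauss lemma [19], any $p$ unit vectors can be replaced by unit vectors in dimension $d\le C\varepsilon^{-2}\log p$, with every inner product changed by at most $\varepsilon/2$. Lemma 1, with $s=d$ and accuracy $\varepsilon/2$, gives the upper bound.

For (5), put $d=\lfloor\log_2p\rfloor$. Take the matrix (1), repeating variables to reach dimension $p$. Since $G=(G+\lambda I)-\lambda I$, we have $\gamma_2(G)\le1+2\lambda$. The submatrix indexed by $\{-1,1\}^d$ has at most $K(G)+1\le2K(G)$ distinct entries. Lemma 2 with $\eta=\varepsilon$ and $\gamma=2+2\lambda$ proves (5). The case $\lambda=0$ gives the lower bound on $\kappa_p(\varepsilon)$. □

## Appendix D. Proof of Theorem 2

**Proof.** The upper bound is Lemma 1. For the lower bound, we place small copies of (1) in disjoint ranges of correlations.

Put $h=d-2$, $\sigma=2\varepsilon$ and $N=\lfloor1/(8\varepsilon)\rfloor$. For $1\le j\le N$, let $\tau_j=7\varepsilon j$, so that $\tau_j\le1-\sigma$. Choose unit vectors $e_0,\dots,e_N\in\mathbb R^2$ with $(1-\sigma)\langle e_0,e_j\rangle=\tau_j$ for $j\ge1$. Let $R$ be the Gram matrix of the unit vectors
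$$v_{j,x}=\big(\sqrt{1-\sigma}\,e_j,\ \sqrt{\sigma/h}\,x\big)\in\mathbb R^d,\qquad0\le j\le N,\quad x\in\{-1,1\}^h.$$
There are $(N+1)2^h\le2^d/(16\varepsilon)$ of them, and we repeat vectors to reach $p$.

Let $G\in\mathcal E_p$ satisfy $\|G-R\|_{\max}\le\varepsilon$. Represent it by unit vectors, with $f_{j,x}$ corresponding to $v_{j,x}$. Since $\langle v_{j,x},v_{j,y}\rangle\ge1-4\varepsilon$,
$$\|f_{j,x}-f_{j,y}\|^2\le10\varepsilon. \tag{A3}$$

Fix $j\ge1$ and set $A_{xy}=(\langle f_{0,x},f_{j,y}\rangle-\tau_j)/\sigma$. Then $|A_{xy}-\langle x,y\rangle/h|\le1/2$, and so $|A_{xy}|\le3/2$. For any fixed $o\in\{-1,1\}^h$,
$$A_{xy}=A_{xo}+A_{oy}-A_{oo}+\sigma^{-1}\langle f_{0,x}-f_{0,o},\,f_{j,y}-f_{j,o}\rangle.$$
As matrices in $(x,y)$, the first three terms each have $\gamma_2$ norm at most $3/2$. The last has norm at most $5$ by (A3). Thus $\gamma_2(A)\le10$, and Lemma 2 shows that $A$ has at least $ch$ distinct entries.

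The corresponding entries of $G$ are off-diagonal and lie in $[\tau_j-3\varepsilon,\tau_j+3\varepsilon]$. These intervals are disjoint. Hence $K(G)\ge cNh$, and $Nh\ge d/(48\varepsilon)$.

For the last assertion, take $d=\lfloor\log_2(16\varepsilon p)\rfloor$. Since $\varepsilon p\ge\sqrt p$, we have $d\ge3+\frac12\log_2p$. □

## Appendix E. Proof of Corollary 1

**Proof.** Suppose $K_n/\log p\to\infty$. Let $\hat\Sigma$ be the sample second-moment matrix. Let $\hat R$ be a measurable nearest point to it, in $\|\cdot\|_{\max}$, in the compact set $\{G\in\mathcal E_p:K(G)\le K_n\}$. For fixed $\varepsilon\in(0,1)$ and large $n$, Theorem 1 gives, for every $R$,
$$\|\hat R-R\|_{\max}\le2\|\hat\Sigma-R\|_{\max}+\varepsilon.$$
Bernstein's inequality and a union bound give $E\|\hat\Sigma-R\|_{\max}\le C\sqrt{\log p/n}$ when $\log p\le n$. This proves sufficiency.

Conversely, suppose $K_n\le A\log p$ along a subsequence. Choose $\varepsilon\le1/16$ with $c/\varepsilon>A$, where $c$ is the constant in the last assertion of Theorem 2. For large $n$ in the subsequence, some $R$ has $\kappa(R,\varepsilon)>K_n$. At this $R$, every permitted estimator has error greater than $\varepsilon$ on every sample. □

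## Appendix F. Proof of Lemma 3

**Proof.** Put $n=\lceil2\gamma^2\rceil$. Write $A_{xy}=\langle u_x,v_y\rangle$ with $\|v_y\|\le1$ and $\|u_x\|^2\le n/2$. Let $\delta_j=3^{-j-1}$. For $1\le j\le n$, let $\mathcal F_j$ consist of the integer vectors $f=(f_y)$ that have a *witness* $u$ with
$$\|u\|^2\le j/2,\qquad|\langle u,v_y\rangle-f_y|\le\delta_j\quad\text{for all }y.$$
The rows of $A$ lie in $\mathcal F_n$, and $\mathcal F_1=\{0\}$. Members of $\mathcal F_j$ have entries of absolute value at most $j$.

For $j\ge2$, call $f\in\mathcal F_j$ an *atom of level $j$* if it is not a sum of two members of $\mathcal F_{j-1}$. By induction, every row of $A$ is a sum of at most $2^n$ atoms. Let the columns of $Q$ be the atoms, and let $P$ record their multiplicities in the rows of $A$. It suffices to bound, in terms of $j$ alone, the number of level-$j$ atoms that are nonzero at a given coordinate $y$.

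Let $N=\lceil(j+1)/\delta_j^2\rceil$. Color these atoms by the sign of $f_y$ and by the squared norm of a chosen witness, to precision $1/N$. Color pairs by the inner product of their witnesses, to the same precision. If the number of atoms exceeds a bound depending only on $j$, Ramsey's theorem gives distinct atoms $f^1,\dots,f^N$ with two properties. All $f^t_y$ have the same sign. The Gram matrix of the witnesses $w_1,\dots,w_N$ is entrywise within $1/N$ of $aI+b\Xi$, for some $a,b$ with $|a|\le j$.

Let $\bar w$ be the mean of these witnesses. Then
$$|\langle\bar w,w_t-\bar w\rangle|\le2/N\quad\text{for all }t. \tag{A4}$$
Centering removes $b\Xi$, so the Gram matrix of the vectors $w_t-\bar w$ has operator norm at most $j+1$. Thus $\sum_t\langle w_t-\bar w,v_z\rangle^2\le j+1$ for every coordinate $z$, and some term of this sum is at most $\delta_j^2$. Consequently, there is an integer vector $g$ with
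$$|\langle\bar w,v_z\rangle-g_z|\le2\delta_j\quad\text{for all }z.$$

Choose $t$ with $f^t\ne g$. For all $z$, the number $\langle w_t-\bar w,v_z\rangle$ is within $3\delta_j=\delta_{j-1}\le1/9$ of $f^t_z-g_z$. Hence $\|w_t-\bar w\|\ge8/9$. The common sign at $y$ gives $\|\bar w\|\ge|\langle\bar w,v_y\rangle|\ge8/9$. By (A4),
$$\|\bar w\|^2+\|w_t-\bar w\|^2\le j/2+4/N.$$
Each term is therefore at most $j/2+4/N-64/81\le(j-1)/2$. Thus $g$ and $f^t-g$ both lie in $\mathcal F_{j-1}$, contradicting that $f^t$ is an atom. □

## Appendix G. Proof of Lemma 4

**Proof.** Let $z_i$ be the rows of $Z$. For an index set $S$ with $|S|\le2^T$, put $V_S=\operatorname{span}\{z_i:i\in S\}$. The principal submatrices satisfy $0\preceq H_S\preceq(ZZ^\top)_S$. If $\sum_{i\in S}\alpha_iz_i=0$, then $\alpha^\top H_S\alpha=0$, so $H_S\alpha=0$. Hence there is a well-defined symmetric operator $\Phi_S$ on $V_S$ with
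$$\langle z_i,\Phi_Sz_j\rangle=H_{ij}\quad(i,j\in S),\qquad0\preceq\Phi_S\preceq I.$$
Put $W_S=\Phi_S^{1/2}$. For $i\in S$, define the energy $e_i(S)=\langle z_i,W_Sz_i\rangle\in[0,\beta]$.

We first compare nested sets. Let $i\in S\subseteq U$ with $|U|\le2^T$, and let $W'$ be the compression of $W_U$ to $V_S$. For $v\in V_S$,
$$\|W'v\|\le\|W_Uv\|=\|W_Sv\|.$$
Since $W'\succeq0$ and the square root is operator monotone, $D=W_S-W'$ satisfies $0\preceq D\preceq I$. Therefore
$$\|Dz_i\|^2\le\langle z_i,Dz_i\rangle=e_i(S)-e_i(U).$$
Using $W_Sz_i\in V_S$ and $\|W_Uz_i\|=\|W_Sz_i\|$, we obtain
$$\|W_Sz_i-W_Uz_i\|^2=2\langle W_Sz_i,Dz_i\rangle\le2\sqrt{\beta\,\big(e_i(S)-e_i(U)\big)}. \tag{A5}$$

For $0\le k\le T$, let $S_{ik}$ minimize $e_i(S)$ among sets that contain $i$ and have at most $2^k$ elements. For $k<T$, put
$$b_{ik}=W_{S_{ik}}z_i,\qquad\delta_{ik}=e_i(S_{ik})-e_i(S_{i,k+1}).$$
Then $\delta_{ik}\ge0$ and $\sum_k\delta_{ik}\le\beta$. The vector $b_{ik}$ lies in $V_{S_{ik}}$, so it has at most $r2^k$ nonzero coordinates.

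Fix $i,j$, possibly equal, and $k<T$. The set $U=S_{ik}\cup S_{jk}$ has at most $2^{k+1}$ elements. Hence $e_i(S_{ik})-e_i(U)\le\delta_{ik}$, and likewise for $j$. We have $H_{ij}=\langle W_Uz_i,W_Uz_j\rangle$, and the vectors $b_{ik},b_{jk},W_Uz_i,W_Uz_j$ have norm at most $\sqrt\beta$. By (A5),
$$|\langle b_{ik},b_{jk}\rangle-H_{ij}|\le\sqrt2\,\beta^{3/4}\big(\delta_{ik}^{1/4}+\delta_{jk}^{1/4}\big). \tag{A6}$$

Let row $i$ of $B$ be the concatenation $T^{-1/2}(b_{i0},\dots,b_{i,T-1})$. It has at most $r2^T$ nonzero entries. By concavity, $T^{-1}\sum_k\delta_{ik}^{1/4}\le(\beta/T)^{1/4}$. Averaging (A6) over $k$ gives $\|BB^\top-H\|_{\max}\le2\sqrt2\,\beta T^{-1/4}$. □

## Appendix H. Proof of Theorem 3

**Proof.** Put $k=K+1$. Let $\mathcal L\subset[-1,1]$ be the set of all entries of $G$, so that $|\mathcal L|\le k$.

We first bound the norm of a threshold matrix. Suppose a gap of length at least $\Delta\in(0,1]$ divides $\mathcal L$ into a lower part $\mathcal L_-$ and an upper part $\mathcal L_+$. Define
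$$q_-(t)=\prod_{\ell\in\mathcal L_-}(t-\ell),\qquad q(t)=1-\prod_{\ell\in\mathcal L_+}\Big(1-\frac{q_-(t)}{q_-(\ell)}\Big).$$
Then $q=0$ on $\mathcal L_-$ and $q=1$ on $\mathcal L_+$. Also $q_-(\ell)\ge\Delta^k$ on $\mathcal L_+$, and $\gamma_2(q_-[G])\le2^k$ by (4). Thus the Boolean matrix $(\mathbf 1(G_{ij}\in\mathcal L_+))$ has $\gamma_2$ norm at most
$$\Gamma(\Delta)=1+\big(1+(2/\Delta)^k\big)^k. \tag{A7}$$

Next we choose a scale. With $m(\cdot)$ from Lemma 3, define
$$\beta(\Delta)=2k\,m(\Gamma(\Delta))^2+1,\qquad T(\Delta)=\big\lceil(6\beta(\Delta)/\varepsilon)^4\big\rceil,$$
$$\Delta_0=1,\qquad\Delta_{a+1}=\min\Big\{\frac{\Delta_a}2,\ \frac\varepsilon{4k\,2^{T(\Delta_a)}}\Big\}.$$
These numbers depend only on $K$ and $\varepsilon$. There are at most $K$ gaps between consecutive members of $\mathcal L$. Hence one of the $K+1$ disjoint intervals $[\Delta_{a+1},\Delta_a)$, $0\le a\le K$, contains no gap length. Fix such an $a$, and write $\Delta=\Delta_a$, $\beta=\beta(\Delta)$ and $T=T(\Delta)$.

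Cut $\mathcal L$ into clusters at the gaps of length at least $\Delta$. All other gaps are shorter than $\Delta_{a+1}$. Let $\ell_0<\dots<\ell_h$ be the cluster minima, where $h\le K$. Replace each entry of $G$ by the minimum of its cluster. The resulting symmetric matrix $H_0$ satisfies
$$\|H_0-G\|_{\max}\le k\Delta_{a+1}\le\frac{\varepsilon}{4\cdot2^T}.$$
Set $H=H_0+(\varepsilon/4)I$, so that $\|H-G\|_{\max}\le\varepsilon/2$. If $|S|\le2^T$, then $\|(H_0-G)_S\|\le\varepsilon/4$, and hence $H_S\succeq G_S\succeq0$.

It remains to dominate $H$. Write $H_0=\sum_{t=0}^hw_tA_t$, where
$$(A_t)_{ij}=\mathbf 1(G_{ij}\ge\ell_t),\qquad w_0=\ell_0,\qquad w_t=\ell_t-\ell_{t-1}\quad(t\ge1).$$
Here $|w_t|\le2$ and $A_0=\Xi$, and $\gamma_2(A_t)\le\Gamma(\Delta)$ by (A7). Lemma 3 gives $A_t=P_tQ_t^\top$. For every vector $v$,
$$v^\top H_0v=\sum_tw_t\langle P_t^\top v,Q_t^\top v\rangle\le\sum_t\big(\|P_t^\top v\|^2+\|Q_t^\top v\|^2\big).$$
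Thus $H\preceq ZZ^\top$ for $Z=[P_0,Q_0,\dots,P_h,Q_h,I]$. Each row of the integer matrix $Z$ has squared norm at most $\beta$, and so has at most $\beta$ nonzero entries.

Lemma 4 now gives a $\beta2^T$-sparse factor matrix within $3\beta T^{-1/4}\le\varepsilon/2$ of $H$, and therefore within $\varepsilon$ of $G$. Take
$$s(K,\varepsilon)=\max_{0\le a\le K}\beta(\Delta_a)\,2^{T(\Delta_a)}.\qquad\square$$

## Appendix I. Proof of Corollary 2

**Proof.** We may assume $\varepsilon<1$. If (i) holds, approximate each $R$ within $\varepsilon/2$ by a correlation matrix with boundedly many values, and apply Theorem 3 with accuracy $\varepsilon/2$.

If (ii) holds, approximate each $R$ within $\varepsilon/4$ by an $s$-sparse factor matrix. By (2), an $(s+1)$-sparse factor matrix in $\mathcal E_p$ lies within $\varepsilon/2$ of $R$. Apply Lemma 1 to it with accuracy $\varepsilon/2$. □
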